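\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amssymb,amsmath}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{\LARGE \bf Distributed Bandits: A Phase Transition at Communication Probability $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\allowdisplaybreaks

\begin{abstract}
We study $K$ agents that face the same Gaussian multi-armed bandit and communicate over a complete graph on which each message arrives independently with probability $p$. Every agent follows the Upper Confidence Bound (UCB) rule of Madhushani and Leonard, whose published group regret bound is logarithmic in $K$ and improves with $p$. We determine how far a bound of this form can hold when the horizon is polynomial in $K$ and there are at least $(\log K)^{3/2}$ agents per arm. The worst-case ratio of the regret to that bound, with the cost of the first step added, is $K^{\gamma+o(1)}$ for an explicit exponent $\gamma$. The exponent is zero for $p\le 3/4$ and increases strictly to one as $p$ rises from $3/4$ to $1$. More reliable links can therefore increase regret by a power of $K$. Discarding a quarter of the messages at random removes this loss.
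\end{abstract}

\section{Introduction}
Sharing observations lets a group learn faster than its members could alone. It also makes the members more alike. Agents that hold the same data and apply the same rule make the same mistake at the same moment, before any of them can warn the others. Unreliable communication thus has two opposing effects: it destroys information, and it keeps the agents diverse.

The multi-armed bandit problem is a natural setting in which to weigh these effects. An agent repeatedly selects one of several options, or arms, with unknown mean rewards, and its regret measures what it loses by selecting inferior ones. The paper \cite{lai} showed that the regret of a consistent policy grows at least logarithmically in time. The paper \cite{auer} showed that UCB rules attain this order at every horizon.

The papers \cite{kolla,martinez,barnea} studied cooperating agents on reliable networks. The paper \cite{ml} studied $K$ agents on a $d$-regular graph whose links work with probability $p$, where each agent applies a UCB rule to all the samples it has seen. It states a group regret bound with leading factor $K/(1+pd)$. It concludes that regret decreases with $p$ and, on the complete graph, is logarithmic in $K$. The papers \cite{mdlp,liu} gave upper bounds for random link failures on general graphs. Their bounds contain the product of the number of agents and the number of options.

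The papers \cite{dvr,lancewicki} are closest to the mechanism studied here. The paper \cite{dvr} observed that concurrent UCB agents with identical data fail to diversify, and proposed randomizing them. The paper \cite{lancewicki} proved that a single UCB agent with delayed feedback can pay for the delay once per option. Subsampling as a source of exploration appears in \cite{baransi}. These papers do not determine how much randomness is enough to prevent herding.

We answer this question for the rule of \cite{ml} on the complete graph. For $p\le3/4$, the bound of \cite{ml} holds up to a factor $K^{o(1)}$ once the cost of the first step is added. For $p>3/4$ it fails by a power of $K$, and we find the exact power. The cause is a three-step stampede: one agent samples an option, a polylogarithmic number follow, and then a polynomial number follow. The factor $K$ that \cite{ml} places inside the logarithm of its confidence radius matters, since without it the threshold is $1/2$.

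In Section~\ref{sec:problem} we describe the model, and in Section~\ref{sec:alg} the sampling rule. In Section~\ref{sec:analysis} we prove matching upper and lower bounds and compare them with earlier results. In Section~\ref{sec:num} we tabulate the exponent. We discuss remedies and limitations in Section~\ref{sec:disc} and conclude in Section~\ref{sec:concl}.

\section{Problem Formulation}\label{sec:problem}
In this section we define the model and the benchmark. There are $K$ agents, $N\ge2$ options and $T$ steps. Option $i$ gives Gaussian rewards with mean $\mu_i$ and variance $\sigma_i^2\in[0,1]$. There is a unique optimal option $i^*$, with mean $\mu^*$, and $\Delta_i=\mu^*-\mu_i$. Agent $k$ samples option $\varphi_t^k$ in step $t$. Let $m_i(t)$ be the number of samples of option $i$ drawn by the whole group in steps $1,\dots,t$. The group regret is $R(T)=\sum_i\Delta_im_i(T)$.

The underlying graph is complete, so $d=K-1$. In every step, each agent observes its own reward. It also observes the choice and reward of each other agent with probability $p\in(0,1)$, independently over steps and ordered pairs of agents. This is the directed version of the model of \cite{ml}. Section~VI of that paper asserts all of its results for this version, which is also the model of \cite{mdlp}.

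We compare the regret with
\begin{align}
B=\sum_{i\ne i^*}\left(\frac{\log K}{\Delta_i}+\frac{K\Delta_i}{N}\right).\label{eq:B}
\end{align}
For fixed $p$, unit variances and $T$ polynomial in $K$, the first term has the order of the leading term of the bound in \cite[Section IV-A]{ml}. The second term is the cost of a first step taken without information, which no algorithm can avoid on average over labelings of the options \cite{martinez}.

\section{Algorithm}\label{sec:alg}
In this section we state our assumptions and the sampling rule. Let $N_i^k(t)$ be the number of samples of option $i$ that agent $k$ has seen by the end of step $t$, and let $\widehat\mu_i^k(t)$ be their average.

\begin{assumption}\label{asm:known}\normalfont
The agents know $K$ and the variances $\sigma_i^2$. All rewards are drawn independently.
\end{assumption}

\begin{assumption}\label{asm:regime}\normalfont
We have $N\le K/(\log K)^{3/2}$ and $T=\lceil K^\tau\rceil$ for a constant $\tau>0$.
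\end{assumption}

\begin{definition}{\bf (Sampling Rule)}\label{def:rule}
Fix $\xi>1$ and $\alpha\ge0$. At time $t\ge0$, agent $k$ chooses as $\varphi^k_{t+1}$ an option that maximizes the index
\begin{align}
Q_i^k(t)=\widehat\mu_i^k(t)+\sigma_i\sqrt{\frac{2\log\left(t^{\xi+1}K^{\alpha}\right)}{N_i^k(t)}},\label{eq:Q}
\end{align}
where $Q_i^k(t)=\infty$ if $N_i^k(t)=0$. Ties are broken by a uniformly random priority order, drawn independently for each agent and time.
\end{definition}

The rule of \cite{ml} has $\alpha=1$, and the index of \cite{mdlp} has $\alpha=0$. The paper \cite{ml} leaves ties unspecified. With a common fixed order, every agent would sample every option. With random priorities, the \emph{initial choices}, made at time $0$, are independent and uniform.

\section{Performance Analysis}\label{sec:analysis}
In this section we determine the worst case of $\E(R(T))/B$. Put $q=1-p$, $c=2p-1$, $\ell=\sqrt{2\log K}$, $\epsilon=1/\log K$, and
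\begin{align*}
a(s)=\sqrt{\alpha+(\xi+1)s},\qquad a_t=a(\log t/\log K).
\end{align*}
The second term of (\ref{eq:Q}) is then $\sigma_ia_t\ell/\sqrt{N_i^k(t)}$. For $a\ge0$ define
\begin{align}
\Gamma(a)=\begin{cases}\dfrac{(c-a\sqrt q)^2}{pc}, & c>a\sqrt q,\\ 0,&\text{otherwise.}\end{cases}\label{eq:Gamma}
\end{align}
This function is continuous, nonincreasing and less than $1$. Hence there is a unique $\gamma\in[0,1)$ with
\begin{align}
\gamma=\Gamma(a(\gamma)).\label{eq:gamma}
\end{align}

We fix $p,\xi,\alpha,\tau$ and let $K\to\infty$. The letter $C$ denotes constants that may change from line to line. All constants and $o(1)$ terms are uniform over instances, options and times. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(K^{-\tau-5})$.

We generate the process from reward stacks, as in \cite{ls}. The \emph{stack} of option $i$ consists of independent standard Gaussians $Z_{ij}$ and independent Bernoulli$(p)$ variables $\omega_{ij}^k$. Order the samples of option $i$ by step and then by agent. The $j$th sample has reward $\mu_i+\sigma_iZ_{ij}$. It is seen by the agent who drew it and by every $k$ with $\omega^k_{ij}=1$. Write
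\begin{align*}
w_i(m)=\frac1{\ell\sqrt m}\sum_{j\le m}Z_{ij},\qquad V_i^k(t)=\max_{i'\ne i}Q_{i'}^k(t).
\end{align*}

The \emph{record} of option $i$ at time $t$ is the set of pairs $(k,t')$ with $t'\le t$ and $\varphi_{t'}^k=i$. Given any candidate record, we can \emph{replay} the process: the listed choices are forced to be $i$, and every other choice maximizes the index over the options other than $i$. The replayed values $V_i^k(t)$ do not depend on the stack of $i$. They equal the true values whenever the candidate is the true record.

Let $m_0=K/(2N)\ge\ell^3/6$. Call $z\in\mathbb R^m$ \emph{regular} if
\begin{align*}
\Big|\sum z_j\Big|+\Big|\sum z_j^2-m\Big|\le C\ell\sqrt m,\quad \sum|z_j|^3\le Cm.
\end{align*}
For $m\ge m_0$, adding a constant of size $O(\ell/\sqrt m)$ to all entries preserves regularity, with a larger $C$. W.o.p.\ all vectors $(Z_{ij})_{j\le m}$ with $m_0\le m\le KT$ are regular. This follows from Gaussian concentration for the sum and for the $2$-norm and $3$-norm, since $\ell^3=O(m)$. Also w.o.p., for all $i,k$, all $1\le t\le T$ and all $m\le m'\le KT$ with $m'\le(1+\epsilon)m$,
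\begin{align}
&m_i(1)\ge m_0,\quad |Q_i^k(t)-\mu_i|\le C\ell/\sqrt{m_i(t)},\label{eq:G1}\\
&|w_i(m)|\le C,\quad |w_i(m)-w_i(m')|\le C\sqrt\epsilon.\label{eq:G2}
\end{align}
These are union bounds over binomial and Gaussian tails. For (\ref{eq:G1}) we use two facts. First, $\sum_{j\le m}\omega_{ij}^k\ge pm/2$ w.o.p.\ for $m_0\le m\le KT$. Second, the successive noises that agent $k$ sees from option $i$ are independent standard Gaussians, because whether $k$ sees sample $j$ does not depend on the $Z_{ij'}$ with $j'\ge j$.

\subsection{Number of Agents that Choose an Option}
First, we estimate the tail of a random subsample. The method is the classical one of exponential tilting \cite{br}.

\begin{lemma}\label{lem:tilt}
Let $m\ge\ell^3/6$, let $z\in\mathbb R^m$ be regular, and let $\omega_j$ be independent Bernoulli$(p)$ variables. Put $n=\sum\omega_j$ and $Y=\sum(\omega_j-p)z_j$. Let $I$ be the Legendre transform of $\Psi(\theta)=\log\E e^{\theta Y}$. Uniformly for $0\le v=O(\ell\sqrt m)$,
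\begin{align*}
&I'(v)=(1+o(1))\frac{v}{pqm},\qquad \Prob(Y\ge v)\le e^{-I(v)},\\
&\Prob\left(Y\ge v,\ |n-pm|\le C\ell^2+\sqrt{m\ell}\right)\ge \frac{e^{-I(v)}}{C\ell}.
\end{align*}
\end{lemma}
\begin{proof}
The function $h\mapsto\log(q+pe^h)$ has bounded third derivative. For $\theta=O(\ell/\sqrt m)$ we thus have
\begin{align*}
\Psi''(\theta)=pq\sum z_j^2+O\Big(|\theta|\sum|z_j|^3\Big)=(1+o(1))pqm.
\end{align*}
This gives the first claim, and the second is Chernoff's bound.

Now tilt the law by $e^{\theta Y}$ with $\theta=I'(v)$. The $\omega_j$ remain independent, $Y$ has mean $v$, and $n$ has mean $pm+pq\theta\sum z_j+O(\theta^2m)=pm+O(\ell^2)$. The Berry--Esseen error for $Y$ is $O(m^{-3/2}\sum|z_j|^3)=o(1/\ell)$. So $v\le Y\le v+\sqrt m/\ell$ has tilted probability at least $1/(C\ell)$. By Hoeffding's inequality the condition on $n$ fails with tilted probability at most $2e^{-2\ell}$. On the remaining event, the density of the original law with respect to the tilted law is at least $e^{-I(v)-O(1)}$.
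\end{proof}

Second, we count the agents whose index is above a level $u$. For $\sigma_i>0$ and $m=m_i(t)$, define $y=y_i(t,u)$ by
\begin{align}
u=\mu_i+\frac{\sigma_i\ell}{\sqrt{pm}}\left(a_t+\sqrt p\,w_i(m)+\sqrt q\,y\right).\label{eq:y}
\end{align}
The term with $w_i(m)$ is common to all agents. The term with $y$ is the private deviation that an agent needs in order to reach $u$. Let $\bar y$ be the point of $[0,1]$ nearest to $y$.

\begin{lemma}\label{lem:batch}
There is a positive $\delta=o(1)$ such that w.o.p.\ the following hold for all $i$ with $\sigma_i>0$, all $1\le t<T$ and all $u$, where $y=y_i(t,u)$.

(a) At most $m_i(t)+K^{1-\bar y^2+\delta}$ agents have $Q_i^k(t)\ge u$.

(b) If at least $K/2$ agents have $V_i^k(t)\le u$, then $m_i(t+1)\ge K^{1-\bar y^2-\delta}$.
\end{lemma}
\begin{proof}
Condition on all the $Z_{ij}$ and assume the regularity stated above. Fix $i$, $t$, an integer $m\in[m_0,KT]$ and a multiple $y\in[0,1]$ of $1/K$. Define $u$ by (\ref{eq:y}). Let $\widetilde Q^k$ be the index at time $t$ computed from the samples $j\le m$ with $\omega_{ij}^k=1$. The $\widetilde Q^k$ are independent and identically distributed. When $m=m_i(t)$ they equal $Q_i^k(t)$, except possibly for the at most $m$ agents who have sampled $i$.

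In the notation of Lemma~\ref{lem:tilt}, with $z_j=Z_{ij}$,
\begin{align*}
\widetilde Q^k=\mu_i+\sigma_i\left(\frac{p\ell\sqrt m\,w_i(m)+Y}{n}+\frac{a_t\ell}{\sqrt n}\right).
\end{align*}
Outside an event of probability $K^{-2}$ we have $n=(1+o(1))pm$. Then $\widetilde Q^k$ crosses $u$ at $Y=(y+o(1))\ell\sqrt{pqm}$. By Lemma~\ref{lem:tilt}, both $\Prob(\widetilde Q^k\ge u)$ and $\Prob(\widetilde Q^k>u)$ are $K^{-y^2+o(1)}$.

A binomial variable $X$ lies in $[\E X/2-\lambda,\,2\E X+\lambda]$ except with probability $2e^{-\lambda}$. Taking $\lambda=C\log K$ and a union bound over $i,t,m,y$ proves (a) at these levels.

For (b), fix also a candidate record with $m$ pairs. The set of agents whose replayed $V_i^k(t)$ is at most $u$ is independent of the $\widetilde Q^k$. There are at most $(KT)^m$ candidates, so $\lambda=Cm\log K$ allows a union bound over them as well. For the true record, if this set has at least $K/2$ members, then at least
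\begin{align*}
\tfrac14K^{1-y^2-o(1)}-Cm\log K-m
\end{align*}
of them have $Q_i^k(t)>u$ and choose $i$. Since $m\le m_i(t+1)$, this proves (b) at these levels.

For general $u$, claim (a) is trivial if $y\le0$ and claim (b) is trivial if $y\ge1$. Otherwise round $\bar y$ down for (a) and up for (b).
\end{proof}

Let $\mathcal G$ be the event on which (\ref{eq:G1}), (\ref{eq:G2}) and the conclusions of Lemma~\ref{lem:batch} hold.

\subsection{Upper Bound}
\emph{Epoch} $r\ge0$ consists of the times $t<T$ in $[2^r,2^{r+1})$. Within it $a_t=a_{2^r}+o(1)$. Write $\Gamma_r=\Gamma(a_{2^r})$. The next lemma says that an option which once failed to attract a crowd at some level is unlikely to attract a much larger crowd there later.

\begin{lemma}\label{lem:over}
For each option $i$, epoch $r$ and $M>0$ there is a random variable $W\ge0$ with $\E W\le K^{\Gamma_r+o(1)}M$ that has the following property on $\mathcal G$. Suppose that $t<t'$ lie in epoch $r$, that $m_i(t')\le M$, that at least $K/2$ agents have $V_i^k(t)\le u$, and that
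\begin{align}
u'-\mu_i\ge(1-\epsilon)(u-\mu_i)>0.\label{eq:uu}
\end{align}
Then at most $W$ agents have $Q_i^k(t')\ge u'$.
\end{lemma}
\begin{proof}
Take $W=0$ if $\sigma_i=0$ or $M<1$, and $W=K$ if $M\ge K^{1-\delta}$. Otherwise define $y_0\in(0,1)$ by $M=K^{1-y_0^2-\delta}$. Since $m_i(t+1)\le M$, Lemma~\ref{lem:batch}(b) gives $y_i(t,u)\ge y_0$.

Put $m=m_i(t)$, $m'=m_i(t')$, $\rho=\sqrt{m/m'}$ and $a=a_{2^r}$. By (\ref{eq:y}) and (\ref{eq:uu}), the number $y=y_i(t',u')$ satisfies
\begin{multline}
\rho\sqrt q\,y-\sqrt p\left(w_i(m)-\rho w_i(m')\right)\\
\ge\sqrt q\,y_0+a(1-\rho)-o(1).\label{eq:key}
\end{multline}
The levels $u$ and $u'$ have dropped out of the other terms. If $y\ge1$, the required count is at most $M+K^\delta$ by Lemma~\ref{lem:batch}(a). If $y<1$, then $\bar y$ also satisfies (\ref{eq:key}). By (\ref{eq:G2}) it continues to do so, with a larger deterministic $o(1)$, after $m$ and $m'$ are rounded down to the grid $\{\lceil(1+\epsilon)^j\rceil:j\ge0\}$. This grid has $O(\log^2K)$ points up to $KT$.

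For each pair $m\le m'$ of these grid points, let $\widehat y$ be the least $y\ge0$ that satisfies (\ref{eq:key}). By Lemma~\ref{lem:batch}(a) we may take
\begin{align*}
W=M+K^\delta+\sum_{m\le m'}K^{1-\widehat y^2+\delta}.
\end{align*}

To bound $\E W$, let $g$ be an independent centered Gaussian with variance $\ell^{-2}$. For all $y\ge0$ we have $K^{-y^2}\le K^{-1}+C\ell\,\Prob(g\ge y)$. If $g\ge\widehat y$, then (\ref{eq:key}) holds with $y=g$. Since $w_i(m)$ and $w_i(m')$ have correlation $\rho$, the left side of (\ref{eq:key}) with $y=g$ is a centered Gaussian with variance
\begin{align*}
\left(q\rho^2+p(1-\rho^2)\right)\ell^{-2}=(p-c\rho^2)\ell^{-2}.
\end{align*}
Hence $\E K^{-\widehat y^2}\le K^{-1}+K^{-J+o(1)}$, where
\begin{align*}
J=\frac{\left(\sqrt q\,y_0+a(1-\rho)\right)^2}{p-c\rho^2}.
\end{align*}

It remains to show $J\ge y_0^2-\Gamma(a)$. If $c\le0$, the denominator is at most $q$, so $J\ge y_0^2$. If $c>0$, expanding and using $p-c=q$ gives
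\begin{align}
J=y_0^2-\frac{(cy_0-a\sqrt q)^2}{pc}+\frac{\left(c\rho(a+\sqrt q\,y_0)-ap\right)^2}{pc\,(p-c\rho^2)}.\label{eq:square}
\end{align}
Since $J$ is nondecreasing in $a$, we may apply (\ref{eq:square}) with $\min\{a,cy_0/\sqrt q\}$ in place of $a$. As $y_0\le1$, the claim follows.
\end{proof}

\begin{lemma}\label{lem:upper}
Every instance satisfies $\E(R(T))\le K^{\min\{\tau,\gamma\}+o(1)}B$.
\end{lemma}
\begin{proof}
The initial choices cost at most $B$ in expectation. The complement of $\mathcal G$ contributes $o(B)$, because $R(T)\le KTB$. We work on $\mathcal G$ from now on.

Put $\bar h=C\ell/\sqrt{m_0}=o(1)$. By (\ref{eq:G1}), every option chosen at a time $t\ge1$ has $\Delta_i\le2\bar h$. The inequality of arithmetic and geometric means gives $B\ge\sqrt{KN\log K}$. So the choices at any one time $t\ge1$ cost at most
\begin{align}
2K\bar h=O(B).\label{eq:one}
\end{align}
Let $\Delta_{\min}$ be the least positive gap. If $\Delta_{\min}<1/(KT)$, then $B\ge KT$ and we are done. We therefore assume the opposite.

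Let $U^k(t)=\max_iQ_i^k(t)$ and $h_j=\epsilon\Delta_{\min}(1+\epsilon)^j$ for $j\ge0$. Let $h(t)$ be the least $h_j$ such that at least $K/2$ agents have $U^k(t)\le\mu^*+h_j$. Since $U^k(t)\le\mu^*+\bar h$, only $O(\log^2K)$ values are possible. Call $t$ a \emph{repeat} if an earlier time in its epoch has the same value of $h$. By (\ref{eq:one}), the times that are not repeats cost $K^{o(1)}B$ in total.

Fix an epoch $r$, an option $i$ and deterministic levels $u,u'$ that satisfy (\ref{eq:uu}). Consider the choices of $i$ made with index at least $u'$ at repeats of epoch $r$ with $\mu^*+h(t)\le u$. By (\ref{eq:G1}) they require $m_i(t)\le M:=C\ell^2/(u'-\mu_i)^2$. Consider the last time at which one of them is made. At most $M$ were made before that time, and Lemma~\ref{lem:over} applies at that time because $V_i^k\le U^k$. Their expected number on $\mathcal G$ is therefore at most
\begin{align}
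K^{\Gamma_r+o(1)}(u'-\mu_i)^{-2}.\label{eq:count}
\end{align}
We divide the suboptimal choices made at repeats into three classes.

\emph{Choices with $U^k(t)<\mu^*$.} These require $Q^k_{i^*}(t)<\mu^*$. Apply the Gaussian maximal inequality on each dyadic range of $N_{i^*}^k(t)$. It shows that this event has probability at most $C(\log K)t^{-(\xi+1)/2}$. Since $\xi>1$, there are $O(K\log K)$ such choices in expectation. They cost $O(B\log K)$.

\emph{Other choices of an option $i$ with $h(t)\le\epsilon\Delta_i$.} Use (\ref{eq:count}) with $u=\mu^*+\epsilon\Delta_i$ and $u'=\mu^*$. The expected cost in epoch $r$ is at most $K^{\Gamma_r+o(1)}\sum_{i\ne i^*}1/\Delta_i$.

\emph{Other choices of an option $i$ with $h(t)>\epsilon\Delta_i$.} Here $h(t)=h_j$ with $j\ge1$, and these choices cost at most $Kh_j/\epsilon$ at time $t$. By minimality of $h(t)$, more than $K/2$ agents choose some option, possibly $i^*$, with index above $\mu^*+h_{j-1}$. We bound the number of such times by summing (\ref{eq:count}) over all options, with $u=\mu^*+h_j$ and $u'=\mu^*+h_{j-1}$. The expected cost for given $r$ and $j$ is at most
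\begin{align*}
\frac{2}{\epsilon}K^{\Gamma_r+o(1)}\sum_{i=1}^N\frac{h_j}{(\Delta_i+h_{j-1})^{2}}\le K^{\Gamma_r+o(1)}B.
\end{align*}
Indeed, the $i$th term is at most $2/\Delta_i$ for $i\ne i^*$ and at most $2/(\epsilon\Delta_{\min})$ for $i=i^*$.

Together with (\ref{eq:one}), these bounds show that epoch $r$ costs at most $\min\{2^r,K^{\Gamma_r}\}K^{o(1)}B$ in expectation. Write $2^r=K^s$, where $s\le\tau$. Then $\min\{s,\Gamma(a(s))\}\le\min\{\tau,\gamma\}$ by (\ref{eq:gamma}). Summing over the $O(\log K)$ epochs completes the proof.
\end{proof}

\subsection{Lower Bound}\label{sec:lower}
Suppose that $\gamma>0$. Fix $0<s<\min\{\tau,\gamma\}$ and put $a=a(s)$. Constants may now depend on $s$. We have $\Gamma(a)\ge\gamma>s$, and so $c>a\sqrt q$. Guided by the case of equality in the last step of Lemma~\ref{lem:over}, we set $A=a+\sqrt q$ and
\begin{align*}
\rho&=\frac{ap}{cA}, & y_1&=\frac{a\sqrt q}{c},\\
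w_0&=\frac{(1-\rho^2)A}{\sqrt p}, & w_1&=\frac{\rho\sqrt{1-\rho^2}\,A}{\sqrt p}.
\end{align*}
Both $\rho$ and $y_1$ lie in $(0,1)$, and substitution gives
\begin{gather}
\sqrt{1-\rho^2}\,w_1=\rho w_0,\qquad a+\sqrt q\,y_1=\rho A,\label{eq:id1}\\
w_0^2+w_1^2+y_1^2=\frac{A^2}{p}-\frac{a^2}{c}=1-\Gamma(a).\label{eq:id2}
\end{gather}

The instance has $N=\lfloor K/(\log K)^{3/2}\rfloor$ options. The optimal option has variance $0$. Every other option has variance $1$ and gap
\begin{align}
\Delta=\frac{\rho^2A\ell}{\sqrt{pK/N}}=\Theta\left((\log K)^{-1/4}\right).\label{eq:inst}
\end{align}
Thus $B=K^{1+o(1)}$.

W.o.p.\ every option has $m_i(1)=(1+o(1))K/N=\Theta(\ell^3)$, and every agent sees a sample of $i^*$ in step $1$. We condition on initial choices and a stack of $i^*$ with these properties. Then $Q^k_{i^*}(t)=\mu^*$ for all $k$ and $t\ge1$. The other stacks remain independent, and almost surely no other index ever equals $\mu^*$.

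Fix $i\ne i^*$ and put $m=m_i(1)$ and $b=\lceil(\rho^{-2}-1)m\rceil$. The $m$ agents whose initial choice is $i$ are its \emph{founders}. For an integer $t\in[K^s,2K^s]$, we say that $i$ is \emph{primed at $t$} if the following conditions hold. They involve only the first $m+1$ samples in its stack.

\begin{itemize}
\item[(P1)] Computed from the first $m$ samples, the index of $i$ is below $\mu^*$ for every agent at times $1,\dots,t-1$. At time $t$ it is above $\mu^*$ for exactly one agent $k_0$.
\item[(P2)] Suppose that $k_0$ alone then samples $i$. The set $\mathcal F$ of other agents whose index of $i$ exceeds $\mu^*$ at time $t+1$ satisfies $b\le|\mathcal F|\le b+m^{0.9}$. No agent in $\mathcal F\cup\{k_0\}$ is a founder.
\item[(P3)] $|w_i(m)+w_0|\le\delta'$ and $|Z_{i,m+1}|\le\ell$.
\end{itemize}

\begin{lemma}\label{lem:prime}
For a suitable $\delta'=o(1)$, option $i$ is primed at $t$ with probability $K^{-w_0^2-s+o(1)}$.
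\end{lemma}
\begin{proof}
We drop the subscript $i$ from the stack. Let $\bar Z$ be the mean of $Z_1,\dots,Z_m$ and let $z_j=Z_j-\bar Z$. Then $\bar Z$ is independent of $z$. Let $n_k$ be the number of these samples that agent $k$ sees, and let $S_k$ be the sum of the corresponding $z_j$. The index in (P1) is $\mu_i+\bar Z+H^k(t)$, where
\begin{align*}
H^k(t)=\frac{S_k}{n_k}+\frac{a_t\ell}{\sqrt{n_k}}.
\end{align*}
Put $H^*(t)=\max_kH^k(t)$. Condition (P1) requires all $n_k\ge1$ and
\begin{align}
\Delta-H^*(t)<\bar Z<\Delta-H^*(t-1).\label{eq:window}
\end{align}
The length of this interval lies between $(a_t-a_{t-1})\ell/\sqrt m$ and $(a_t-a_{t-1})\ell$, so it is $K^{-s+o(1)}$. On the range allowed by (P3), the density of $\bar Z$ is $K^{-w_0^2+o(1)}$. This proves the upper bound on the probability.

For the lower bound, abbreviate $H^k=H^k(t)$ and $H^*=H^*(t)$. We show that the following properties hold with probability $1-o(1)$. They do not involve $\bar Z$.
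\begin{itemize}
\item[(i)] All $n_k=pm+O(\ell\sqrt m)$, and no two agents see the same set of samples.
\item[(ii)] $H^*=(A+o(1))\ell/\sqrt{pm}$. At least $m^2$ agents have $H^*-H^k\le C\ell^{0.6}/m$. Every founder has $H^*-H^k\ge\ell/(C\sqrt m)$.
\item[(iii)] The two largest $H^k$ differ by at least $m^{-3}$.
\item[(iv)] For each $n$, the $m^2+1$ largest $S_k$ among agents with $n_k=n$ (all of them, if there are fewer) are pairwise more than $m^{-7}$ apart.
\end{itemize}
Property (i) follows from Hoeffding's inequality and from $K^2(p^2+q^2)^{m-2}\to0$.

For (ii), condition on a regular $z$. For $y\in[1/2,2]$ put
\begin{align*}
D=\frac{(a_t+\sqrt q\,y)\ell}{\sqrt{pm}},\quad \kappa=\frac{a_t\ell}{2\sqrt{pm}},\quad v=y\ell\sqrt{pqm},
\end{align*}
and $Y_k=\sum_{j\le m}(\omega_j^k-p)(z_j-D+\kappa)$. Since $\sum z_j=0$, every non-founder satisfies
\begin{align}
n_k(H^k-D)=Y_k-v-\kappa\left(\sqrt{n_k}-\sqrt{pm}\right)^2.\label{eq:lin}
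\end{align}
Lemma~\ref{lem:tilt} applies to $Y_k$. Its rate $I(v)=(y^2+o(1))\log K$ is continuous in $y$, so we can choose $y=1+o(1)$ with $I(v)=\log(Km)$. By (\ref{eq:lin}) and a union bound, with probability $1-o(1)$ no non-founder has $H^k\ge D$.

Near $v$ we have $I'=\Theta(\ell^{-1/2})$, so $I(v-\ell^{0.6})\le\log(Km)-\ell^{0.1}/C$. When $|n_k-pm|=O(\ell^2)$, the last term of (\ref{eq:lin}) is $O(\ell^{1/2})$. By the lower bound of Lemma~\ref{lem:tilt}, each non-founder therefore has $n_k(H^k-D)\ge-2\ell^{0.6}$ with probability at least
\begin{align*}
\frac{\exp(\ell^{0.1}/C)}{CKm\ell}\ge\frac{3m^2}{K}.
\end{align*}
These events are independent, so at least $m^2$ of them occur with probability $1-o(1)$.

For the founders, condition on the links instead of $z$. Each $S_k$ is then a centered Gaussian with variance at most $m$. With probability $1-o(1)$, all $m$ founders have $S_k\le\sqrt{m\ell}$, and hence $H^k\le(a+o(1))\ell/\sqrt{pm}$. This proves (ii).

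For (iii) and (iv) we use the isolation argument of \cite{mvv,bv}. Condition on links that satisfy (i). The differences in question do not change when $z$ is replaced by $Z$. Any two agents are distinguished by some sample $j$ that exactly one of them sees. Fix $j$ and all noises except $Z_j$.

The largest index among agents who see sample $j$ increases in $Z_j$ with slope at least $1/m$. The largest among the others is constant. So these two values are within $m^{-3}$ with probability at most $m^{-2}$, and a union bound over $j$ gives (iii).

Among agents with $n_k=n$, list the $m^2+1$ with the largest sums who see sample $j$, and likewise for those who do not. Neither list depends on $Z_j$. A given pair of sums, one from each list, is within $m^{-7}$ with probability at most $m^{-7}$. A union bound over $j$, $n$ and the pairs has $O(m^6)$ terms and gives (iv).

Now assume (i)--(iv). By (ii) and (\ref{eq:inst}), every $\bar Z$ in (\ref{eq:window}) has $w_i(m)=-w_0+o(1)$, which fixes $\delta'$. So (\ref{eq:window}) has probability $K^{-w_0^2-s+o(1)}$. Assume that it holds. Indices computed from the first $m$ samples move by $K^{-s+o(1)}$ per step. Hence (iii) gives (P1), and it shows that agents who miss sample $m+1$ are not in $\mathcal F$.

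Write $Z_{m+1}=\bar Z+\zeta$. An agent $k\ne k_0$ who sees this sample belongs to $\mathcal F$ exactly when $\zeta$ exceeds
\begin{align*}
\zeta_k&=(n_k+1)(\Delta-\bar Z)-S_k-a_{t+1}\ell\sqrt{n_k+1}\\
&=n_k(H^*-H^k)+o(1).
\end{align*}
By (ii), the $m^2$ smallest $\zeta_k$ are $O(\ell^{0.6})$ in absolute value, while founders have $\zeta_k\ge\ell\sqrt m/C$. With probability $1-o(1)$, at least $b$ of these $m^2$ agents, other than $k_0$, have $\omega^k_{m+1}=1$. Let $\zeta^*$ be the $b$th smallest $\zeta_k$ among all $k\ne k_0$ with $\omega^k_{m+1}=1$.

The event $\zeta^*<\zeta<\zeta^*+m^{-7}$ has conditional probability at least $m^{-7}\exp(-O(\ell^{1.2}))=K^{-o(1)}$. On this event $|\mathcal F|\ge b$. Fewer than $m^2$ agents have $\zeta_k<\zeta^*$. So by (iv), the interval $[\zeta^*,\zeta^*+m^{-7}]$ contains at most one $\zeta_k$ for each value of $n_k$. By (i) we get $|\mathcal F|\le b+O(\ell\sqrt m)\le b+m^{0.9}$. Thus (P2) and (P3) hold.
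\end{proof}

It remains to show that the other options do not interrupt the stampede, unless they already cause large regret themselves.

\begin{lemma}\label{lem:lower}
The instance (\ref{eq:inst}) satisfies $\E(R(T))\ge K^{1+s-o(1)}$.
\end{lemma}
\begin{proof}
Fix $\eta\in(0,s/2)$. Suppose that, for infinitely many $K$, the expected number of suboptimal choices is at most $K^{1+s-2\eta}$. Call a time \emph{crowded} if more than $K^{1-\eta}$ agents choose suboptimal options at that time. The expected number of crowded times is at most $K^{s-\eta}$.

Distinct options are primed independently, and $1-w_0^2>s$ by (\ref{eq:id2}). By Lemma~\ref{lem:prime} and Chernoff's bound, w.o.p.\ the number of options primed at $t$ is $K^{1-w_0^2-s+o(1)}$ for every $t\in[K^s,2K^s]$. An option is primed at no more than one time, so $K^{1-w_0^2+o(1)}$ options are primed in all. The expected number primed at a time $t$ for which $t$, $t+1$ or $t+2$ is crowded is at most
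\begin{align}
K^{1-w_0^2-\eta+o(1)}.\label{eq:crowd}
\end{align}

Let $i$ be primed at $t$. It is not chosen at times $1,\dots,t-1$. Call agent $k$ \emph{busy} at time $t'$ if $V_i^k(t')>\mu^*$. A busy agent chooses a suboptimal option. An agent who is not busy and has $Q_i^k(t')>\mu^*$ chooses $i$. We say that $i$ \emph{fires} if $k_0$ is not busy at $t$, no member of $\mathcal F$ is busy at $t+1$, and at most $K/2$ agents are busy at $t+2$.

Apply a uniformly random permutation to the vectors $(\omega^k_{ij})_{j\le m+1}$ of the non-founders, and hold everything else fixed. This preserves the law of the process and the event that $i$ is primed at $t$. By the replay property, the busy set at time $t$ does not depend on the permutation, whereas $k_0$ is uniform among the non-founders. Given a non-busy $k_0$, the record at time $t+1$ is determined, and so is the busy set at that time. The set $\mathcal F$ is then uniform among the subsets of its size of the remaining non-founders.

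Hence, given that $i$ is primed, there is probability $O(mK^{-\eta})$ that one of the first two conditions for firing is the first to fail and the busy set at that stage has at most $K^{1-\eta}$ members. Every other failure involves a crowded time and is counted in (\ref{eq:crowd}). The expected number of options that fire is therefore $K^{1-w_0^2+o(1)}$.

If $i$ fires, then $m'=m_i(t+2)$ equals $m+1+|\mathcal F|$ or $m+2+|\mathcal F|$. So $m'=(1+o(1))m/\rho^2$. By the replay property, neither the event that $i$ fires nor the value of $m'$ on that event depends on the $Z_{ij}$ with $j\ge m+2$. With conditional probability $K^{-w_1^2+o(1)}$ we thus have
\begin{align*}
\sum_{j=m+2}^{m'}Z_{ij}\ge w_1\ell\sqrt{m'-m-1}.
\end{align*}
In that case (P3) and (\ref{eq:id1}) give
\begin{align*}
w_i(m')\ge-\rho w_0+\sqrt{1-\rho^2}\,w_1-o(1)=-o(1).
\end{align*}
Also $\Delta\sqrt{pm'}/\ell=\rho A+o(1)$. By (\ref{eq:y}) and (\ref{eq:id1}), $y_i(t+2,\mu^*)\le y_1+o(1)$. Since $t+3\le T$, Lemma~\ref{lem:batch}(b) yields $m_i(T)\ge K^{1-y_1^2-o(1)}$ on $\mathcal G$. Restricting to $\mathcal G$ removes only $o(1)$ options in expectation.

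By (\ref{eq:id2}), the expected number of suboptimal choices is at least
\begin{align*}
K^{1-w_0^2}\,K^{-w_1^2}\,K^{1-y_1^2}\,K^{-o(1)}=K^{1+\Gamma(a)-o(1)}.
\end{align*}
This contradicts our supposition, since $\Gamma(a)>s$. The lemma follows because $\eta$ is arbitrary and $\Delta=K^{-o(1)}$.
\end{proof}

The choice $\sigma_{i^*}=0$ is a convenience. For fixed $K$, the choices converge almost surely as $\sigma_{i^*}\to0$, so the lemma also holds with a sufficiently small positive variance.

\subsection{The Phase Transition}
We can now combine the two bounds.

\begin{theorem}\label{thm:main}
Fix $p\in(0,1)$, $\xi>1$, $\alpha\ge0$ and $\tau>0$. Let $K$ agents on the complete graph follow Definition~\ref{def:rule} under Assumptions~\ref{asm:known} and~\ref{asm:regime}. As $K\to\infty$,
\begin{align*}
\sup_{\mathrm{instances}}\frac{\E(R(T))}{B}=K^{\min\{\tau,\gamma\}+o(1)},
\end{align*}
where $\gamma$ is given by (\ref{eq:Gamma}) and (\ref{eq:gamma}). Moreover, $\gamma=0$ if and only if
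\begin{align}
2p-1\le\sqrt{\alpha(1-p)}.\label{eq:threshold}
\end{align}
For $\alpha=1$ this condition is $p\le3/4$, and for $\alpha=0$ it is $p\le1/2$.
\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:upper}. If $\gamma>0$, the lower bound follows from Lemma~\ref{lem:lower} by letting $s$ increase to $\min\{\tau,\gamma\}$. If $\gamma=0$, take two options with gap $1$, for which the initial choices alone cost $K/2\ge B/2$. Finally, $\gamma=0$ exactly when $\Gamma(\sqrt\alpha)=0$, which is (\ref{eq:threshold}).
\end{proof}

\begin{remark}\label{rem:mono}
Where $\Gamma(a)>0$ we have $\sqrt{\Gamma(a)}=\sqrt{c/p}-a\sqrt{q/(pc)}$, which increases strictly with $p$. So $\gamma=\gamma(p)$ increases strictly above the threshold, and it tends to $1$ as $p\to1$. Take $\tau=1$ and $p<p'<1$ with $\gamma(p')>0$. Apply the lower bound at $p'$ and the upper bound at $p$ to the same instances. On these instances, improving the links from $p$ to $p'$ multiplies the group regret by at least $K^{\gamma(p')-\gamma(p)-o(1)}$.
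\end{remark}

\subsection{Comparison with Previous Work}
In our setting the bound stated in \cite[Theorem~1]{ml} is $O(B)$. Theorem~\ref{thm:main} proves a bound of this size, up to $K^{o(1)}$, for $p\le3/4$, and rules one out for $p>3/4$. Remark~\ref{rem:mono} also disproves the monotonicity in $p$ asserted in \cite[Remark~1]{ml}. The difficulty lies in inequality (11) of \cite{ml}, which counts the samples drawn by agents that have seen few samples. It does not allow for many such agents sampling in the same step. Lemma~\ref{lem:over} controls this last batch, and Lemma~\ref{lem:lower} shows that the resulting loss is real.

For $\alpha=0$, the complete graph and no discarded messages, \cite[Theorem~1]{mdlp} gives regret
\begin{align*}
O\Big((qK+p)\sum_{i\ne i^*}\frac{\log T}{\Delta_i}+K\log K\sum_i\Delta_i\Big).
\end{align*}
For $p\le1/2$, Theorem~\ref{thm:main} divides the two terms by $K$ and by $N$ respectively, up to factors $K^{o(1)}$. The paper \cite{liu} analyzes a gossip elimination algorithm for bounded, heterogeneous rewards and undirected failures. On the complete graph it obtains $O(\sum_{i\ne i^*}\log T/\Delta_i+KN\log T/p)$. For gaps at most $1$, the additive term in (\ref{eq:B}) is at most $K$.

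The herding examples of \cite{dvr,lancewicki} rely on many decisions being made from identical data. In our construction, with high probability no two agents have seen the same samples of a given option. The agents are synchronized by the randomness of the rewards, and this requires $p$ to exceed the threshold.

\section{Numerical Results}\label{sec:num}
In this section we evaluate the exponent from (\ref{eq:gamma}) at $\xi=1.01$, the value used in \cite{ml}.
\begin{center}\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|ccccccc}
$p$ & 0.5 & 0.6 & 0.75 & 0.8 & 0.9 & 0.95 & 0.99\\ \hline
$\alpha=1$ & 0 & 0 & 0 & 0.04 & 0.24 & 0.42 & 0.70\\
$\alpha=0$ & 0 & 0.03 & 0.14 & 0.20 & 0.38 & 0.53 & 0.76
\end{tabular}
\end{center}
The factor $K$ inside the logarithm lowers the exponent for every $p>1/2$. These values come from the formula, and we have not run simulations. The $o(1)$ terms in our proofs decay slowly, so the theorem makes no prediction for the groups of $20$ agents simulated in \cite{ml}.

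\section{Discussion}\label{sec:disc}
In this section we consider what the result means for the design of sampling rules. The lower bound describes how the loss arises. An option has unlucky first rewards and is abandoned. Much later the most optimistic agent tries it again, and a good reward brings in a small group. With polynomially small probability, the rewards of that group cancel the early bad luck. Then polynomially many agents return at once. The threshold is the point at which the size of this crowd outweighs its rarity.

Condition (\ref{eq:threshold}) offers two remedies. If $p>1/2$ is known, the agents can take $\alpha=(2p-1)^2/(1-p)$, and no smaller value suffices. In particular, no fixed $\alpha$ works for all $p$. If $p$ is unknown, each agent can keep $\alpha=1$ and discard every incoming message independently with probability $1/4$. The effective probability is then $3p/4$, so the regret is at most $K^{o(1)}B$ for every fixed $p\in(0,1]$. Random discarding was proposed in \cite{mdlp} to balance agents of unequal degree. Our result shows that it also helps on the complete graph.

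Theorem~\ref{thm:main} concerns the rules of Definition~\ref{def:rule} and is not a lower bound for arbitrary algorithms. It is proved for Gaussian rewards, under Assumption~\ref{asm:regime}, and to within factors $K^{o(1)}$. The replay argument uses independence of the two directions of a link. We have not proved the theorem for the version of the model in which both directions fail together.

\section{Conclusions}\label{sec:concl}
In this paper, we found the exact polynomial dependence on the number of agents of the worst-case regret of cooperative UCB on a complete graph with random message loss. For the rule of \cite{ml}, we proved that the regret is within $K^{o(1)}$ of the benchmark (\ref{eq:B}) on all instances exactly when $p\le3/4$. Above this threshold we constructed instances that attain the upper bound's exponent, and on which better communication increases regret polynomially. We also determined how the threshold moves with the confidence radius.

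\end{document}
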